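# Tolerant Testing of Gaussian Surface Area

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many label queries are needed to estimate, within $\varepsilon$, the error of the best classifier of Gaussian surface area at most $S$. We show that a number of non-adaptive queries depending only on $\varepsilon$ suffices, in every dimension and for every $S$, with no relaxation of the bound $S$. For $S\ge1/\varepsilon$ this number is $\exp(O(\varepsilon^{-2}\log(1/\varepsilon)))$. An exponential is unavoidable: for large $S$, even adaptive algorithms need $\exp(\varepsilon^{-1/23})$ queries, although polynomially many suffice for non-tolerant testing. The explicit upper bound comes from solving a convex problem of type $L^1+$ nonlocal total variation locally. The lower bound encodes hidden network flows in the labels.

## 1. Introduction

This paper is about estimating how well a target function can be fitted by a classifier with a small decision boundary, without learning such a classifier. For $f:\mathbb R^n\to\{0,1\}$ the quantity of interest is

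$$\operatorname{opt}_S(f):=\min\{\mathbb P(1_A(X)\ne f(X)):\operatorname{Per}(A)\le S\},\tag{1.1}$$

where $X$ is a standard Gaussian vector and $\operatorname{Per}$ is the Gaussian surface area. Klivans, O'Donnell and Servedio [20] showed that error $\operatorname{opt}_S(f)+\varepsilon$ can be reached in time $n^{\operatorname{poly}(S/\varepsilon)}$. Before paying this price, one would like to know whether $\operatorname{opt}_S(f)$ is small.

The *non-tolerant* version of this question is to tell $\operatorname{opt}_S(f)=0$ from $\operatorname{opt}_S(f)>\varepsilon$. It was studied on the line by Kearns and Ron [19] and Balcan et al. [2]. Kothari, Nayyeri, O'Donnell and Wu [21] gave a test in all dimensions which loses a constant factor in $S$, and Neeman [23] brought that factor arbitrarily close to one. These tests measure the noise sensitivity of $f$ itself. They therefore reject a halfspace with a few percent of random label noise, and they do not determine (1.1).

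Estimating (1.1) is equivalent, up to logarithmic factors, to *tolerant* testing [26], and here much less is known. Blum and Hu [5] solved the problem for unions of intervals on the line with $\operatorname{poly}(1/\varepsilon)$ queries. De, Mossel and Neeman [13] treated classes of sets that have surface area at most $S$ and also depend on only $k$ directions, using $k^{\operatorname{poly}(S/\varepsilon)}$ queries. This extends to classes that are approximately low-dimensional [14]. However, a ball of radius $\sqrt n$ has bounded surface area and is far from every low-dimensional set. For the full class one must take $k=n$, and to our knowledge no bound independent of the dimension was available.

We prove such a bound. We also show that the polynomial dependence on $1/\varepsilon$ obtained by Blum and Hu cannot be extended to high dimensions.

### 1.1. Setup

Norms and expectations of functions on $\mathbb R^n$ refer to the standard Gaussian measure $\gamma$. For measurable $u:\mathbb R^n\to[0,1]$, let $\operatorname{TV}(u)$ be the infimum of $\liminf_k\mathbb E|\nabla u_k|$ over smooth $u_k\to u$ in $L^1$, and put $\operatorname{Per}(A):=\operatorname{TV}(1_A)$. For regular sets this is the integral of the Gaussian density over $\partial A$. We use the following standard facts:

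- $\operatorname{TV}$ is convex and lower semicontinuous in $L^1$.
- The coarea formula $\operatorname{TV}(u)=\int_0^1\operatorname{Per}(\{u>s\})\,ds$ holds.
- For fixed $n$, the set $\{u:\operatorname{TV}(u)\le S\}$ is compact in $L^1$.

The risk is the affine functional
$$R_f(u):=\mathbb E[f+(1-2f)u],\qquad R_f(A):=R_f(1_A).$$
For Boolean $f$ it equals $\|u-f\|_1$. The formula also extends (1.1) to $[0,1]$-valued $f$. An *$\varepsilon$-estimator* for $(n,S)$ is a randomized algorithm which queries a measurable Boolean function $f$ at points of its choice and outputs $\operatorname{opt}_S(f)\pm\varepsilon$ with probability at least $2/3$.

A *$\theta$-pair* is $(X,Y)$ with $Y=X\cos\theta+Z\sin\theta$ and $X,Z\sim\gamma$ independent. We write $P_\theta u(x):=\mathbb E[u(Y)\mid X=x]$ and define the nonlocal total variation and perimeter by
$$\operatorname{TV}_\theta(u):=\sqrt{\tfrac\pi2}\,\frac{\mathbb E|u(X)-u(Y)|}{\theta},\qquad \operatorname{Per}_\theta(A):=\operatorname{TV}_\theta(1_A).$$
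Note that $\|P_\theta1_A-1_A\|_1=\sqrt{2/\pi}\,\theta\operatorname{Per}_\theta(A)$.

Let $I=\Phi'\circ\Phi^{-1}$ be the Gaussian isoperimetric profile. By concavity, $I(s)\ge\sqrt{2/\pi}\min(s,1-s)$. For $0<\theta\le\pi/2$ we have
$$\operatorname{TV}_\theta(u)\le\operatorname{TV}(u),\tag{1.2}$$
$$|\nabla P_\theta u|\le\cot\theta\; I(P_\theta u),\tag{1.3}$$
$$\mathbb E\,I(P_\theta1_A)\le\sin\theta\,\operatorname{Per}(A).\tag{1.4}$$
The first two are due to Ledoux [22] and to Bakry and Ledoux [1]. The third follows by applying Bobkov's inequality $I(\mathbb Eu)\le\mathbb E[I(u)+|\nabla u|]$ from [6] in the variable $Z$ and letting $u\to1_A$. For $\theta=\pi/2$ it is the Gaussian isoperimetric inequality.

The letters $c,C$ denote positive absolute constants.

### 1.2. Informal Main Results and Discussion

Our first result, Theorem 3.3, removes the dependence on the dimension.

**Theorem** (informal). *For all $n$ and $S$, one can estimate $\operatorname{opt}_S(f)$ within $\varepsilon$ using a number of non-adaptive queries that depends only on $\varepsilon$.*

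The proof has two regimes. For large $S$, problem (1.1) is close to its convex relaxation, and Theorem 3.1 gives an explicit bound.

**Theorem** (informal). *If $S\ge1/\varepsilon$, then $\exp(O(\varepsilon^{-2}\log(1/\varepsilon)))$ queries suffice. The same holds for every $S\ge1$ if an additive slack of $1$ in the surface area is allowed.*

For small $S$ the relaxation is not tight. There we show that (1.1) is preserved by a random restriction to bounded dimension. This step uses compactness, so **for $S<1/\varepsilon$ without slack our bound is not explicit**.

Our last result, Theorem 4.1, shows that the explicit bound has the right form, up to the power of $\varepsilon$ in the exponent.

**Theorem** (informal). *For large $n$ and $S$, every $\varepsilon$-estimator, adaptive or not, makes at least $\exp(\varepsilon^{-1/23})$ queries.*

In the same regime non-tolerant testing takes $\operatorname{poly}(1/\varepsilon)$ queries (Remark 2.4). Large gaps between the two kinds of testing are known for properties built from probabilistically checkable proofs [16] and, for non-adaptive algorithms, for monotonicity and juntas [10]. For dense graphs, by contrast, the gap is polynomial [8].

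**Remark 1.1** (Relation to previous techniques). The level-set argument which makes $L^1+\operatorname{TV}$ relaxations exact is from Chan and Esedoğlu [9]. For classification risks with nonlocal perimeters it appears in Bungert, García Trillos and Murray [7]. Lemma 2.2 is Neeman's computation [23]. Estimating an optimum by simulating a local algorithm goes back to Parnas and Ron [25]; see [12] for flows. The restriction map is that of Ghazi, Kamath and Raghavendra [17], and Lemma 3.7 is a qualitative form of the decomposition of De and Servedio [15]. The layered types with decoys in Section 4.2 adapt the matching lower bound of Behnezhad, Roghani and Rubinstein [4].

### 1.3. Outline

Section 2 relates (1.1) to a convex nonlocal problem. Section 3 proves the upper bounds and Section 4 the lower bound. Section 5 lists remaining questions. The appendix contains the statements of cited theorems and two deferred proofs.

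## 2. Reformulations of the Problem

In this section $f$ is fixed and $R=R_f$.

### 2.1. Convex Relaxation

With $u$ ranging over $[0,1]$-valued functions of finite total variation, define
$$\operatorname{rel}_S:=\min\{R(u):\operatorname{TV}(u)\le S\},\qquad \mathcal E_\lambda:=\inf_u R(u)+\lambda\operatorname{TV}(u).$$
For $S>0$ constants are strictly feasible, so Lagrange duality gives
$$\operatorname{rel}_S=\max_{\lambda\ge0}\,(\mathcal E_\lambda-\lambda S).\tag{2.1}$$
Since $\mathcal E_\lambda\le R(1/2)=1/2$, every maximizer satisfies $\lambda\le1/(2S)$.

By the coarea formula, $\mathcal E_\lambda$ does not change if $u$ is restricted to indicators. The constrained problem does change, but by a controlled amount.

**Proposition 2.1.** *For every $S>0$,*
$$\operatorname{opt}_{S+1}\le\operatorname{rel}_S\le\operatorname{opt}_S\le\operatorname{rel}_S+\frac1{2S}.$$

*Proof.* The middle inequality is trivial. Let $u$ attain $\operatorname{rel}_S$ and let $\lambda$ attain (2.1). Then $u$ minimizes $R+\lambda\operatorname{TV}$, and by the coarea formula so does almost every level set of $u$. Among these choose $A_1$ with $R(A_1)\le\operatorname{rel}_S$ and $A_2$ with $\operatorname{Per}(A_2)\le S$.

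For $s\in[-\infty,\infty]$ let $H_s=\{x_1<s\}$ and $B_s=(A_1\cap H_s)\cup(A_2\setminus H_s)$. Define $B_s'$ by exchanging $A_1$ and $A_2$. Smooth $[0,1]$-valued functions satisfy
$$|\nabla(hu_1+(1-h)u_2)|+|\nabla(hu_2+(1-h)u_1)|\le|\nabla u_1|+|\nabla u_2|+2|\nabla h|.$$
By approximation, and since $2\operatorname{Per}(H_s)\le1$,
$$\operatorname{Per}(B_s)+\operatorname{Per}(B'_s)\le\operatorname{Per}(A_1)+\operatorname{Per}(A_2)+1.$$
Also $R(B_s)+R(B_s')=R(A_1)+R(A_2)$, and the penalized risk of $B'_s$ is at least $\mathcal E_\lambda$. Hence
$$R(B_s)+\lambda\operatorname{Per}(B_s)\le\mathcal E_\lambda+\lambda=\operatorname{rel}_S+\lambda(S+1).$$

We claim that $\operatorname{opt}_{S+1-t}\le\operatorname{rel}_S+t\lambda$ for $t\in\{0,1\}$, which finishes the proof. If $R(A_2)\le\operatorname{rel}_S+t\lambda$, as is always the case when $\lambda=0$, then $A_2$ is a witness. Otherwise continuity gives an $s$ with $R(B_s)=\operatorname{rel}_S+t\lambda$, and then $\operatorname{Per}(B_s)\le S+1-t$. ∎

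### 2.2. Nonlocal Regularization Problem

Queries give no access to gradients, so we replace $\operatorname{TV}$ by $\operatorname{TV}_\theta$. This requires an approximate converse of (1.2).

**Lemma 2.2** (cf. [23]). *For every measurable $A$ and $\theta\in(0,1]$ there is $w:\mathbb R^n\to[0,1]$ with*
$$\operatorname{TV}(w)\le\operatorname{Per}_\theta(A),\qquad\|w-1_A\|_1\le2\theta\operatorname{Per}_\theta(A).$$

*Proof.* Let $\psi(s)=\sqrt{\pi/2}\,\min(s,1-s)/I(s)$. Then $\psi\le\pi/2$, and the substitution $s=\Phi(z)$ gives $\int_0^1\psi=1$. Put $\Psi(s)=\int_0^s\psi$, $v=P_\theta1_A$ and $w=\Psi(v)$. By (1.3),
$$\mathbb E|\nabla w|\le\sqrt{\tfrac\pi2}\cot\theta\;\mathbb E\min(v,1-v)\le\sqrt{\tfrac\pi2}\,\frac{\|v-1_A\|_1}\theta=\operatorname{Per}_\theta(A).$$
The second bound follows from $|w-1_A|=|\Psi(v)-\Psi(1_A)|\le\frac\pi2|v-1_A|$. ∎

**Proposition 2.3.** *Let $\mathcal E_{\lambda,\theta}$ be the infimum of $R(u)+\lambda\operatorname{TV}_\theta(u)$ over measurable $u:\mathbb R^n\to[0,1]$. For $\lambda>0$ and $\theta\in(0,1]$,*
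$$\mathcal E_{\lambda,\theta}\le\mathcal E_\lambda\le\mathcal E_{\lambda,\theta}+\theta/\lambda.$$

*Proof.* The first inequality follows from (1.2). Since $|a-b|=\int_0^1|1_{a>s}-1_{b>s}|\,ds$ on $[0,1]$, the infimum defining $\mathcal E_{\lambda,\theta}$ may be taken over sets. Lemma 2.2 gives $\mathcal E_\lambda\le R(A)+(\lambda+2\theta)\operatorname{Per}_\theta(A)$ for every $A$. Thus $\mathcal E_\lambda\le(1+2\theta/\lambda)\mathcal E_{\lambda,\theta}$, and $\mathcal E_{\lambda,\theta}\le1/2$. ∎

**Remark 2.4** (The non-tolerant baseline). For $S\ge1/\varepsilon$, the test of [21, 23] needs $O(\varepsilon^{-3})$ queries. Take $\theta=\varepsilon/(10S)$. That many $\theta$-pairs distinguish $\operatorname{TV}_\theta(f)\le S$ from $\operatorname{TV}_\theta(f)>(1+\varepsilon/4)S$. The former holds when $\operatorname{opt}_S=0$. If the latter fails, the function $w/(1+\varepsilon/4)$ from Lemma 2.2 shows that $\operatorname{rel}_S\le\varepsilon/2$, so $\operatorname{opt}_S\le\varepsilon$.

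## 3. Analysis of the Estimation Problem

### 3.1. Large Surface Area

**Theorem 3.1.** *Let $S\ge1$ and $\varepsilon\in(0,1/2]$. With $\exp(O(\varepsilon^{-2}\log(1/\varepsilon)))$ non-adaptive queries one can estimate $\operatorname{rel}_S$ within $\varepsilon/2$, with probability at least $2/3$. The output then lies in $[\operatorname{opt}_{S+1}-\varepsilon,\operatorname{opt}_S+\varepsilon]$. If $S\ge1/\varepsilon$, the algorithm is an $\varepsilon$-estimator.*

The proof rests on a lemma whose cost does not depend on $\theta$.

**Lemma 3.2.** *Let $(X,Y)$ be a $\theta$-pair, $\Lambda\ge1$ and $\delta\in(0,1/2]$. The number*
$$J^\star=\inf_{0\le u\le1}R_f(u)+\Lambda\,\mathbb E|u(X)-u(Y)|$$
*can be estimated within $5\delta$, with probability $1-\delta^2$, using $\exp(O(\frac\Lambda\delta\log\frac\Lambda\delta))$ non-adaptive queries.*

*Proof.* **Step 1: smoothing.** Let $h$ be the Huber function with parameter $\delta/\Lambda$. It is even and convex, $|s|-\delta/\Lambda\le h(s)\le|s|$, $|h'|\le1$, and $h'$ is $(\Lambda/\delta)$-Lipschitz. The convex functional
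$$J(u)=R_f(u)+\Lambda\,\mathbb Eh(u(X)-u(Y))$$
has a minimizer $u^\star$ on $\{0\le u\le1\}\subset L^2$, and $|J(u^\star)-J^\star|\le\delta$. Its gradient at $u^\star$ is
$$G(x)=1-2f(x)+2\Lambda\,\mathbb E[h'(u^\star(x)-u^\star(Y))\mid X=x].$$
Optimality means that
$$G(x)(s-u^\star(x))\ge0\quad\text{for almost every $x$ and all }s\in[0,1].\tag{3.1}$$

**Step 2: passing to a tree.** Let $m=\lceil(\Lambda/\delta)^2\rceil$. Take the $m$-regular tree with root $o$ and a proper edge coloring by $1,\dots,m$. Draw $X_o\sim\gamma$, and generate the remaining points $X_v$ outward so that each edge is a $\theta$-pair with independent noise. Let $\Omega$ be the resulting probability space. Since $\theta$-pairs are exchangeable, moving the root along its edge of color $i$ is a measure-preserving involution $\sigma_i$ of $\Omega$.

For $U\in L^2(\Omega)$ define
$$\hat J(U)=\mathbb E\Big[f(X_o)+(1-2f(X_o))U+\frac\Lambda m\sum_{i=1}^m h(U-U\circ\sigma_i)\Big].$$
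This functional is convex. Its gradient
$$\nabla\hat J(U)=1-2f(X_o)+\frac{2\Lambda}m\sum_{i=1}^m h'(U-U\circ\sigma_i)\tag{3.2}$$
is $(4\Lambda^2/\delta)$-Lipschitz.

For $U^\star=u^\star(X_o)$ we have $\hat J(U^\star)=J(u^\star)$. The neighbors of the root are independent given $X_o$, so $\|\nabla\hat J(U^\star)-G(X_o)\|_2\le2\Lambda/\sqrt m\le2\delta$. By convexity and (3.1), every $[0,1]$-valued $U$ satisfies
$$\hat J(U)\ge\hat J(U^\star)+\langle\nabla\hat J(U^\star),U-U^\star\rangle\ge J(u^\star)-2\delta.$$
Hence $\min_{0\le U\le1}\hat J$ is within $3\delta$ of $J^\star$.

**Step 3: local optimization.** Run $T=\lceil2\Lambda/\delta\rceil$ steps of accelerated projected gradient descent in $L^2(\Omega)$, starting from $U_0=1/2$. By Theorem A.1, $\hat J(U_T)$ is within $\delta$ of the minimum.

The projection is pointwise truncation, and (3.2) looks only one edge further. So the integrand of $\hat J(U_T)$ is an explicit function of the labels $f(X_v)$ within distance $T+1$ of the root. It takes values in $[0,1+\Lambda]$. Averaging $O((\Lambda/\delta)^2\log(1/\delta))$ independent copies estimates $\hat J(U_T)$ within $\delta$, and each copy costs at most $m^{T+2}$ queries. ∎

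*Proof of Theorem 3.1.* Put $\delta=\varepsilon/14$ and $\lambda_i=i\delta/S$ for $1\le i\le1/\delta$. Since $\mathcal E_\lambda$ is nondecreasing, restricting (2.1) to these values loses at most $\delta$. With $\theta_i=\delta\lambda_i\le1$, Proposition 2.3 lets us replace $\mathcal E_{\lambda_i}$ by $\mathcal E_{\lambda_i,\theta_i}$ at a further cost of $\delta$. The latter number is $J^\star$ with $\Lambda=\sqrt{\pi/2}/\delta$. Apply Lemma 3.2 for each $i$ and take a union bound. The remaining claims follow from Proposition 2.1. ∎

### 3.2. Small Surface Area

The goal of this subsection and the next is the following statement.

**Theorem 3.3.** *For every $\varepsilon>0$ there is $q(\varepsilon)<\infty$ such that, for all $n$ and all $S>0$, there is a non-adaptive $\varepsilon$-estimator with $q(\varepsilon)$ queries.*

We first show that a small excess of area can be removed, uniformly in the dimension.

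**Lemma 3.4.** *Let $S>0$, $\operatorname{Per}(A)\le S$ and $\theta\in(0,1/2]$. There is a set $B$ with*
$$\operatorname{Per}(B)\le(1-\theta^2/8)S,\qquad\gamma(A\triangle B)\le CS\theta\log(1/\theta).$$

*Proof.* Put $\tau=\theta^2/8$, $v=P_\theta1_A$ and $\hat v=\min(v,1-v)$. Call $s\in(0,1)$ *good* if $\operatorname{Per}(\{v>s\})\le(1-\tau)S$. Let $a$ be the supremum of $\min(s,1-s)$ over good $s$, with $a=0$ if there is none.

For $b\in[a,1/2]$ no level in $(b,1-b)$ is good. By (1.3) and the coarea formula,
$$\mathbb E[I(v);\hat v>b]\ge\tan\theta\,(1-2b)(1-\tau)S.\tag{3.3}$$
Taking $b=a$ and comparing with (1.4) gives $(1-2a)(1-\tau)\le\cos\theta\le1-\theta^2/3$. Thus $a\ge\theta^2/10$.

Since $1-\tau\ge\cos\theta$, subtracting (3.3) from (1.4) also gives $\mathbb E[I(v);\hat v\le b]\le2bS\theta$. Using $I(v)\ge\sqrt{2/\pi}\,\hat v$, we obtain
$$\gamma(b/2<\hat v\le b)\le6S\theta\qquad\text{for all }b\in[a,1/2].$$
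The interval $(a/2,1/2]$ is covered by $O(\log(1/\theta))$ such ranges, so $\gamma(\hat v>a/2)\le CS\theta\log(1/\theta)$.

Choose a good $s$ with $\min(s,1-s)>a/2$ and set $B=\{v>s\}$. This set differs from $\{v>1/2\}$ only inside $\{\hat v>a/2\}$. Finally, $\gamma(\{v>1/2\}\triangle A)\le2\|v-1_A\|_1\le2S\theta$. ∎

**Corollary 3.5.** *For all $S_0>0$ and $\delta\in(0,1)$ there are $\theta,\kappa>0$ with the following property. In any dimension, if $0<S\le S_0$ and $\operatorname{Per}_\theta(A)\le S+\kappa$, then some set $B$ satisfies $\operatorname{Per}(B)\le S$ and $\gamma(A\triangle B)\le\delta$.*

*Proof.* Take $w$ from Lemma 2.2. For some $s\in[\kappa,1-\kappa]$, the set $A'=\{w>s\}$ has area at most $S':=(S+\kappa)/(1-2\kappa)$. Moreover $\gamma(A\triangle A')\le2\theta(S_0+1)/\kappa$. This is at most $\delta/2$ if $\theta$ is chosen small after $\kappa$.

If $S'\le I(\delta/2)$, the isoperimetric inequality shows that $A'$ is $(\delta/2)$-close to $\emptyset$ or $\mathbb R^n$. Otherwise apply Lemma 3.4 to $A'$ with an angle $\theta'=\theta'(S_0,\delta)$ for which the set moves by at most $\delta/2$. The area bound drops by at least $\theta'^2I(\delta/2)/8$, which exceeds $S'-S$ when $\kappa$ is small. ∎

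### 3.3. Random Restrictions

Let $M$ be an $n\times D$ matrix with independent standard Gaussian entries. For a function $u$ on $\mathbb R^n$, define $u^M(a):=u(Ma/|a|)$ on $\mathbb R^D$.

**Proposition 3.6.** *For all $S_0>0$ and $\varepsilon\in(0,1)$ there is $D$ such that, for all $n\ge D$, $0<S\le S_0$ and Boolean $f$,*
$$\mathbb P_M\big(|\operatorname{opt}_S(f^M)-\operatorname{opt}_S(f)|>\varepsilon\big)\le1/10.$$

We prove this by contradiction, and need some language for sequences. Fix a free ultrafilter on $\mathbb N$ and let $\lim$ denote limits along it. For an $L^2$-bounded sequence $u=(u_m)$ of functions on $\mathbb R^{n_m}$, with $n_m\to\infty$, put
$$\|u\|=\lim\|u_m\|_2,\qquad\|u\|_{\rm low}^2=\sum_{j\ge0}\lim\|u_m^{=j}\|_2^2.$$
Here $u_m^{=j}$ is the Hermite component of degree $j$. If $p$ is a bounded sequence of polynomials of bounded degree, then
$$|\lim\langle u_m,p_m\rangle|\le\|u\|_{\rm low}\|p\|.\tag{3.4}$$

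Let $H_j$ be the Hilbert space of bounded sequences with $u_m=u_m^{=j}$, modulo those of norm zero. For $j\ge1$, call an element of $H_j$ *primitive* if it is orthogonal to every product $ab$ with $a\in H_r$, $b\in H_{j-r}$ and $0<r<j$. A *frame* is a finite orthonormal family $q=(q_1,\dots,q_k)$ of primitive elements, whose degrees we denote by $j_1,\dots,j_k$. The next two lemmas are proved in Appendix B.

**Lemma 3.7.**

1. *A unit vector of $H_j$, $j\ge1$, is primitive if and only if its law tends to $N(0,1)$.*
2. *For a frame $q$ and $\theta$-pairs $(X,Y)$, the vector $(q(X),q(Y))$ converges in law and in moments to $(z,z')$. Here the $(z_i,z_i')$ are independent standard Gaussian pairs with correlations $\cos^{j_i}\theta$.*
3. *Given a bounded sequence $u$ and $\delta>0$, every frame extends to a frame $\bar q$ such that $\|u-F(\bar q)\|_{\rm low}\le\delta$ for some polynomial $F$. If $\|u\|_{\rm low}=\|u\|$, then also $\|u-F(\bar q)\|\le\delta$.*
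4. *Every frame can be extended by elements of any prescribed degrees.*

**Lemma 3.8.** *Let $(u_m)$ be bounded in $L^4$, and let $M=M_m$ have $D_m\to\infty$ columns. Then, in probability,*
$$\mathbb Eu_m^M-\mathbb Eu_m\to0\qquad\text{and}\qquad\|(u_m^M)^{=j}\|_2^2-\|u_m^{=j}\|_2^2\to0\quad\text{for every }j.$$

*Proof of Proposition 3.6.* Suppose that for each $D=m$ there is a counterexample $(n_m,S_m,f_m)$. Put $\delta=\varepsilon/10$.

**Step 1: a common description.** Choose a frame $q$ and a polynomial $F$ such that $r=f-F(q)$ satisfies $\|r\|_{\rm low}\le\delta$. By hypercontractivity, Lemma 3.8 applies to $r$ and to all monomials in $q$. It also applies to $\cos(tq_i)$ and $\sin(tq_i)$ for rational $t$.

This is a countable family, and the event in the proposition has probability above $1/10$. A diagonal argument therefore gives deterministic matrices $M_m$ in that event along which all the conclusions of Lemma 3.8 hold. Write $f'=f^M$.

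Let $q_i'=(q_i^M)^{=j_i}$. Both $q_i^M$ and $q'_i$ have norm one, so $\|q_i^M-q_i'\|=0$. Hence the $q_i'$ are orthonormal and have Gaussian limit laws. By Lemma 3.7(1) they form a frame, with the same degrees as $q$. Both $q^M$ and $q'$ have bounded moments of all orders, so $\|F(q^M)-F(q')\|=0$. Therefore
$$\|f'-F(q')\|_{\rm low}=\|r^M\|_{\rm low}=\|r\|_{\rm low}\le\delta.$$
From here on the roles of $f$ and $f'$ are symmetric.

**Step 2: transferring a classifier.** Let $A_m$ attain $\operatorname{opt}_{S_m}(f_m)$. By (1.2),
$$\sum_j(1-\cos^j\theta)\|1_{A_m}^{=j}\|_2^2\le\theta S_0\qquad\text{for all }\theta\in(0,1].$$
So no mass escapes to infinite degree, that is, $\|1_A\|_{\rm low}=\|1_A\|$.

Given $\delta'>0$, extend $q$ to a frame $\bar q$ with $\|1_A-p(\bar q)\|\le\delta'$ for some polynomial $p$. Extend $q'$ to a frame $\bar q'$ with the same degrees as $\bar q$, and put $A'=\{p(\bar q')>1/2\}$. By Lemma 3.7(2),
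$$\|1_{A'}-p(\bar q')\|=\|\operatorname{dist}(p(\bar q'),\{0,1\})\|=\|\operatorname{dist}(p(\bar q),\{0,1\})\|\le\delta'.$$

Take $\theta,\kappa$ from Corollary 3.5. Again by Lemma 3.7(2), the numbers $\|1_A(X)-1_A(Y)\|$ and $\|1_{A'}(X)-1_{A'}(Y)\|$ differ by at most $4\delta'$. Their squares are a fixed multiple of the limiting nonlocal perimeters. For small $\delta'$ we thus have $\operatorname{Per}_\theta(A'_m)\le S_m+\kappa$ for all $m$ in a set of the ultrafilter.

Next write $R_f(A)=\mathbb E1_A+\langle f,1-2\cdot1_A\rangle$. Replace $1_A$ by $p(\bar q)$, and then replace $f$ by $F(q)$ using (3.4) and $\|1-2p(\bar q)\|\le1+2\delta'$. This shows that $\lim R_{f_m}(A_m)$ is within $\delta+3\delta'$ of
$$\mathbb E\big[p(z)+F(z)(1-2p(z))\big].$$
The same holds for $\lim R_{f'_m}(A'_m)$. Applying Corollary 3.5 to $A_m'$ and letting $\delta'\to0$ gives
$$\lim\operatorname{opt}_{S_m}(f'_m)\le\lim\operatorname{opt}_{S_m}(f_m)+3\delta.$$
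By symmetry the two limits differ by at most $3\delta<\varepsilon$. This contradicts the choice of $M_m$. ∎

*Proof of Theorem 3.3.* We may assume $\varepsilon\le1/2$. For $S\ge S_0:=1/\varepsilon$ use Theorem 3.1. Otherwise take $D$ from Proposition 3.6 with accuracy $\varepsilon/3$, and replace $f$ by $f^M$ if $n>D$.

In dimension at most $D$, take a maximal $(\varepsilon/3)$-separated subset of $\{\operatorname{Per}\le S\}$ in $L^1$. By compactness of $\{\operatorname{Per}\le S_0\}$, its size is at most some $K(\varepsilon)$. Estimate all its risks within $\varepsilon/3$ from $O(\varepsilon^{-2}\log(2K(\varepsilon)))$ Gaussian points, and output the smallest estimate. ∎

## 4. A Lower Bound for Adaptive Algorithms

**Theorem 4.1.** *For every sufficiently small $\varepsilon$ there is $S_\varepsilon$ such that, for all $n\ge\varepsilon^{-1/22}$ and $S\ge S_\varepsilon$, every $\varepsilon$-estimator makes at least $\exp(\varepsilon^{-1/23})$ queries.*

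We first show that an estimator can measure maximum flows in grids. We then construct two random grid networks which have different flows but are hard to tell apart.

### 4.1. From Flows to Surface Area

A *grid* of dimension $N$ is a group $V=\prod_{i=1}^N\mathbb Z/m_i$ with $m_i\ge2$. It has one link from $v$ to $v+e_i$ for each pair $(v,i)$. A *network* on $V$ specifies:

- for each link, numbers $c^+,c^-\in\{0,1\}$ indicating a forward and a backward arc of unit capacity;
- for each vertex, $h_v\in\{-1,0,1\}$, where $-1$ is a source of unit supply and $1$ is a sink of unit demand.

If $\mathsf F$ is the value of a maximum flow, put
$$\operatorname{val}:=\frac1{|V|}\Big(\mathsf F-\frac12\sum_v|h_v|\Big).$$
*Inspecting* a vertex reveals $h_v$ and its incident arcs.

**Proposition 4.2.** *Fix $V$, $\zeta\in(0,1)$ and $\varepsilon\le c\zeta^2/N^4$. Let $n\ge N$ and let $S$ be large enough in terms of $V$ and $\zeta$. Given an $\varepsilon$-estimator with $q$ queries, one can estimate $\operatorname{val}$ within $\zeta$, with probability $0.99$, by inspecting $\operatorname{poly}(N/\zeta)\,q$ vertices.*

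*Proof.* **Step 1: the labels.** Let $\delta$ be a small constant multiple of $\zeta/N^3$, and let $\lambda=\delta/4$. Extend the network periodically to $\mathbb Z^N$. The *core* of $v$ is $K_v=v+[-\frac12+\delta,\frac12-\delta]^N$. The *slab* of a link is the box between the facing sides of $K_v$ and $K_{v+e_i}$. On this slab put $s=(x_i-v_i-\frac12)/\delta\in[-1,1]$ and
$$\xi=\begin{cases}(1-c^+/N)\sin(\pi s)\,e_i,&s\ge0,\\(1-c^-/N)\sin(\pi s)\,e_i,&s<0.\end{cases}$$
Set $\xi=0$ outside the slabs. The normal components of $\xi$ are continuous, so its distributional divergence is a function, bounded by $\pi/\delta$. Let $h=h_v/N$ on $K_v$ and $h=0$ elsewhere. Define
$$g=\lambda(h-\operatorname{div}\xi)\in[-1,1],\qquad f_\ell(x)=\tfrac12\big(1-g(x/\ell)\big),$$
where $f_\ell$ uses the first $N$ coordinates of $\mathbb R^n$. Then
$$R_{f_\ell}(B)=\tfrac12+\mathbb E\big[g(X/\ell)(1_B(X)-\tfrac12)\big].$$
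We take $\ell=t/S$, where $t$ ranges over the multiples of $\delta$ in $(0,3N]$. As $S\to\infty$, Gaussian averages of rescaled periodic functions converge to their means, which we denote by $\langle\cdot\rangle$. There are finitely many networks and values of $t$, so the $o(1)$ terms below are uniform.

**Step 2: a cut gives a good classifier.** By the max-flow min-cut theorem there is $W\subseteq V$ with
$$|V|\operatorname{val}=\sum_vh_v\big(1_W(v)-\tfrac12\big)+\#\{\text{arcs leaving }W\}.$$
Let the periodic set $A$ consist of the cores of $W$, the slabs with both ends in $W$, and the three quarters adjacent to $W$ of each slab with one end in $W$. Let $P\le2N$ be its Euclidean boundary area per unit volume, and let $\nu$ be its outer normal.

The boundary of $A$ has two parts. The sides of slabs have area $O(N^2\delta)$ per unit volume. On the cross-sections at $s=\pm\frac12$, the quantity $1-\xi\cdot\nu$ equals $1/N$ if an arc leaves $W$ there, and $0$ otherwise. The divergence theorem gives
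$$\langle g(1_A-\tfrac12)\rangle+\lambda P=\lambda\big(\operatorname{val}/N+O(N^2\delta)\big).$$
Take the value $t\in(P,P+\delta]$. Since $\ell\operatorname{Per}(\ell A)\to P$, the set $\ell A$ has area at most $S$ when $S$ is large. So for this $t$,
$$\operatorname{opt}_S(f_\ell)+\lambda t\le\tfrac12+\lambda\big(\operatorname{val}/N+O(N^2\delta)\big)+o(1).\tag{4.1}$$

**Step 3: a flow bounds every classifier.** Let $\varphi_{v,i}\in[-c^-,c^+]$ be the net value of a maximum flow on the link $(v,i)$, and let $o_v$ be the net outflow of $v$. Define a field $\chi$ as follows. On a slab it is $\varphi_{v,i}e_i/N$. On $K_v$ its $i$-th component interpolates linearly in $x_i$ between the values on the two adjacent slabs. Elsewhere it is zero.

Then $\Xi=\xi+\chi$ satisfies $|\Xi|\le1$, and $g=\lambda(r-\operatorname{div}\Xi)$ with
$$r=\frac1N\sum_v\Big(h_v+\frac{o_v}{1-2\delta}\Big)1_{K_v}.$$
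Since $\sum_v|h_v+o_v|=\sum_v|h_v|-2\mathsf F$, we have $-\frac12\langle|r|\rangle=\operatorname{val}/N+O(\delta)$. Gaussian integration by parts, applied to smooth approximations of $1_B$, gives
$$\big|\mathbb E[(\operatorname{div}\Xi)(X/\ell)\,(1_B(X)-\tfrac12)]\big|\le\ell\big(\operatorname{Per}(B)+\sqrt N\big).$$
Hence, for every $t$,
$$\operatorname{opt}_S(f_\ell)+\lambda t\ge\tfrac12+\lambda\big(\operatorname{val}/N-O(\delta)\big)-o(1).\tag{4.2}$$

**Step 4: Boolean labels.** As $K\to\infty$, the indicators of $\{x:Kx_1\bmod1<f_\ell(x)\}$ converge weak-* to $f_\ell$. Since $\{\operatorname{Per}\le S\}$ is compact in $L^1$, their values of $\operatorname{opt}_S$ converge too. Fix a large $K$ that works for all networks and all $t$. A query to one of these Boolean functions is answered by inspecting one vertex.

For each of the $O(N/\delta)$ values of $t$, take the median of $O(\log(N/\delta))$ runs of the estimator. By (4.1) and (4.2), the resulting estimate of $\min_t(\operatorname{opt}_S+\lambda t)$ determines $\operatorname{val}$ within $O(N^3\delta+N\varepsilon/\lambda)$, which is at most $\zeta$. ∎

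### 4.2. The Hard Networks

**Types.** Let $L$ be large and put
$$\alpha=\frac{10}{20L+1},\qquad\beta=\frac\alpha{10L},\qquad\kappa=\frac\beta4,\qquad p=\frac\beta2.$$
There are $2L$ *regular* types, arranged in the chain
$$r_1,\dots,r_L,r_{-L},\dots,r_{-1},$$
and $L$ *decoy* types $d_1,\dots,d_L$. The types $r_{\pm j}$ and $d_j$ have *level* $j$, and $U_j$ is the set of types of level at least $j$. The probability measure $\mu$ gives mass $\alpha$ to each regular type and $\beta$ to each decoy.

Define a symmetric matrix $W^1$ as follows.

- $W^1(d_j,b)=W^1(b,d_j)=1$ for $b\in U_j\setminus\{d_j\}$.
- $W^1(a,b)=\kappa$ if $a$ and $b$ are consecutive in the chain.
- All other off-diagonal entries are zero.
- The diagonal is determined by $\sum_bW^1(a,b)\mu(b)=1$.

Define $W^0$ in the same way, except that $W^0(r_L,r_{-L})=0$. In both matrices the diagonal entries lie in $[1,1/\beta]$.

**The graph.** Let $\mathcal X=\{0,1\}^{2L}$, and let $\Delta=O(L^7)$ be such that $\bar d:=\Delta p\kappa\alpha\ge C\alpha^{-2}$ for a large constant $C$. Let $\sigma_1,\dots,\sigma_\Delta$ be independent 14-round Feistel permutations of $\mathcal X$. Each round adds, modulo 2, a uniformly random function of one half of $x$ to the other half, and the halves alternate.

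Draw independent types $\tau(x)\sim\mu$. For $W\in\{W^0,W^1\}$, declare each arc $x\to\sigma_s(x)$ *open* independently with probability $pW(\tau(x),\tau(\sigma_s(x)))$. Vertices of type $r_1$ are sources and those of type $r_{-1}$ are sinks. The *mark* of an arc is "open" or "closed", and the mark of a vertex is "source", "sink" or "blank". Let $\mathsf F$ be the largest number of vertex-disjoint open paths from sources to sinks.

**Lemma 4.3.** *With probability at least $0.95$, the numbers of sources and of sinks are both $(1\pm0.01)\alpha|\mathcal X|$, and*
$$\mathsf F\le\alpha|\mathcal X|/5\ \text{ under }W^0,\qquad\mathsf F\ge\alpha|\mathcal X|/3\ \text{ under }W^1.$$

*Proof.* The number of vertices of each type is concentrated. Under $W^0$ every open path from a source to a sink meets a decoy, and the expected fraction of decoys is $\alpha/10$.

Under $W^1$, give weight $1/\bar d$ to each open arc that leads from a regular type to its successor in the chain. Let $\operatorname{out}(x)$ and $\operatorname{in}(x)$ be the outgoing and incoming weights at $x$. Let $\mathrm{err}$ be the sum of $|\operatorname{out}(x)-1|$ over regular non-sinks and of $|\operatorname{in}(x)-1|$ over regular non-sources.

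Each $\sigma_s^{\pm1}(x)$ is uniform. So, except with probability $O(\Delta^2/|\mathcal X|)$, the vertex $x$ and its out-neighbors are distinct, and likewise for its in-neighbors. In that case each weight occurring in $\mathrm{err}$ is $1/\bar d$ times a binomial variable of mean $\bar d$. Thus $\mathbb E\,\mathrm{err}\le3\bar d^{-1/2}|\mathcal X|$, and $\mathrm{err}\le\alpha|\mathcal X|/10$ with probability $0.99$.

By Menger's theorem, some set $Z$ of $\mathsf F$ vertices meets all open paths from sources to sinks. Let $Y$ be the set reachable from the sources by open paths avoiding $Z$. It contains no sink, and every open arc leaving it ends in $Z$. Therefore
$$\#\text{sources}-\mathsf F-\mathrm{err}\le\sum_{x\in Y}(\operatorname{out}(x)-\operatorname{in}(x))\le\sum_{z\in Z}\operatorname{in}(z)\le\mathsf F+\mathrm{err}.$$
This gives $2\mathsf F\ge0.79\,\alpha|\mathcal X|$. ∎

**The grid.** We draw this graph in
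$$V=(\mathbb Z/2)^{2L}\times\mathbb Z/(28L+2)\times\mathbb Z/(2\Delta+1),$$
and call the three factors *data*, *column* and *row*. In a data direction, where two links join the same pair of vertices, we use only one of them.

For each data value $x$, column $0$ is a path directed from row $0$ to row $2\Delta$. The last column is a path directed from row $2\Delta$ to row $0$. A *gate* arc leads from row $0$ of the last column to row $0$ of column $0$. If $x$ is a source, its supply is placed at the tail of the gate. If it is a sink, its demand is placed at the head.

Each $\sigma_s$ is a composition of $14L$ steps of the form $x\mapsto x+b(x)e_i$, where the bit $b(x)$ does not depend on $x_i$. For every open arc $x\to\sigma_s(x)$ we draw a directed *wire* in rows $2s-1$ and $2s$. It starts at $(x,0,2s)$, spends two columns on each step, and ends in the last column. In the first column of a step acting on bit $i$, the wire moves to row $2s-x_i$, where $x$ is its current data. In the second column it applies the step to its data.

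Distinct wires have disjoint interiors. Indeed, in both columns the row and the data of a vertex determine $s$ and the data at the start of the step, and the steps are bijections. All flow through $x$ crosses its gate, so the maximum flow of the network is $\mathsf F$.

By Lemma 4.3, the typical values of $\operatorname{val}$ under $W^0$ and $W^1$ differ by at least
$$\frac{\alpha}{10(28L+2)(2\Delta+1)}\ge cL^{-9}.\tag{4.3}$$
A grid vertex can be inspected by tracing the one wire that might pass through it. This takes $O(1)$ evaluations of round functions and $O(1)$ readings of marks.

### 4.3. Indistinguishability

**Proposition 4.4.** *An algorithm making $Q$ adaptive queries to the round functions and marks distinguishes $W^0$ from $W^1$ with advantage at most $(LQ)^C2^{-L}$.*

We prepare the proof with a lemma on trees. A vertex of type $a$ generates each of its children independently, as follows. The connecting arc gets the mark $e=\text{open}$ with probability $p$, and $e=\text{closed}$ otherwise. The type of the child then has law $K_e(a,\cdot)$, where
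$$K_{\rm open}(a,b)=W(a,b)\mu(b),\qquad K_{\rm closed}(a,b)=\frac{1-pW(a,b)}{1-p}\,\mu(b).\tag{4.4}$$
Let $T_a$ be the infinite marked tree generated with $W=W^0$ from a root of type $a$. An *exploration* visits a bounded number of vertices adaptively, each after its parent. It sees marks but not types, and it may use independent randomness.

**Lemma 4.5.** *For $1\le j\le L$ there are a coupling of the trees $(T_a)_{a\in U_j}$ and a random set of alarm vertices such that:*

1. *All the trees have the same marks at any vertex whose path from the root, endpoints included, contains no alarm.*
2. *Every exploration which is stopped on visiting an alarm satisfies*
$$\mathbb P(\text{alarm})\le2^{1-j}\,\mathbb E[\text{number of visits}].$$

*Proof.* For $j=1$ make the root an alarm. We now pass from $j$ to $j+1$.

**Step 1: decomposing the kernel.** For $a\in U_{j+1}$ we claim that
$$K_e(a,\cdot)=c_e+\kappa\,\delta_{d_{j+1}}+\kappa\,s_{e,a}+u_{e,a}.\tag{4.5}$$
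Here $c_e$ is a nonnegative measure independent of $a$, $s_{e,a}$ is a probability measure on $U_j$, and $u_{e,a}$ is a nonnegative measure on $U_{j+1}$.

For $b\notin U_{j+1}$, the entry $W^0(a,b)$ is independent of $a\in U_{j+1}$ unless $b=r_{\pm j}$, where it is $0$ or $\kappa$. Put $c_e(b)=\min_{a\in U_{j+1}}K_e(a,b)$ for $b\notin U_{j+1}$, and $c_e=0$ on $U_{j+1}$. The remaining mass outside $U_{j+1}$ lies on $r_{\pm j}$ and is at most $2\kappa\alpha\le\kappa$. Moreover, $K_e(a,d_{j+1})\ge\beta/2=2\kappa$. This is enough to supply the second term of (4.5) and to pad the remainder to mass $\kappa$, which proves the claim.

**Step 2: the coupling.** Call the root *live*. A live vertex has a type in $U_{j+1}$ in every tree, so its mark is blank. For each child of a live vertex, draw a common arc mark $e$. Then choose among three cases according to (4.5). Their probabilities do not depend on the type of the parent.

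- The child gets a common type from the normalization of $c_e$, and a common subtree.
- With probability $2\kappa$ the child is a *portal*. We attach an independent copy of the level-$j$ coupling and toss a hidden fair coin. On heads, every tree continues with the member of the copy whose root has type $d_{j+1}$. On tails, each tree continues with the member whose root type is drawn from the appropriate $s_{e,\cdot}$.
- The child is live, with types drawn from the normalizations of the appropriate $u_{e,\cdot}$.

The new alarms are the alarms of the copies at portals showing tails. Property (1) is immediate.

**Step 3: halving.** Let $E_z$ be the event that $z$ is a portal and the exploration visits an alarm of the copy at $z$. Until such a visit, the run is the same for both values of the coin at $z$. So the probability of being stopped in that copy is $\mathbb P(E_z)/2$.

Condition on all randomness outside the copy. The visits to the copy, up to its first alarm, then form an exploration of it. By induction,
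$$\mathbb P(E_z)\le2^{1-j}\,\mathbb E[\text{visits to the subtree of }z;\ z\text{ is a portal}].$$
The subtrees of portals are disjoint, so summing over $z$ proves (2). ∎

*Proof of Proposition 4.4.* **Step 1: uniform permutations.** A distinguisher can draw the types and the coins of the arcs itself. It can then compute a mark with at most one evaluation of some $\sigma_s$. We apply Theorem A.4 to $\sigma_1,\dots,\sigma_\Delta$ in turn. At a cost of $(LQ)^C2^{-L}$, we may assume that these are independent uniform permutations and that the round functions are simulated. The result is an algorithm with $Q'\le(LQ)^C$ queries to the marks and to the maps $\sigma_s^{\pm1}$.

**Step 2: a forest.** Reveal the mark of a vertex when it is first mentioned, and reveal the endpoint and the mark of an arc together. Sample the permutations lazily. Except with probability $O(Q'^2/|\mathcal X|)$, every newly revealed arc leads to a vertex not mentioned before.

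Up to this error, the algorithm explores a forest whose vertex names carry no information. It can start a new root, whose type has law $\mu$, or create a child of an existing vertex. Since $W$ is symmetric and its rows have $\mu$-average one, children follow (4.4), whatever the direction of the arc.

**Step 3: a hybrid argument.** In the $i$-th hybrid, the first $i$ children created use $W^1$ and the others use $W^0$. The two matrices differ only on $\{r_L,r_{-L}\}^2$. So hybrids $i-1$ and $i$ can be coupled such that the $i$-th child has the same arc mark in both, and its two types are either equal or both in $U_L$.

All descendants of this child are created later and use $W^0$. By Lemma 4.5 with $j=L$, consecutive hybrids are at total variation distance at most $2^{1-L}Q'$. Summing over $i\le Q'$ finishes the proof. ∎

*Proof of Theorem 4.1.* The grid has dimension $N=2L+2$. Let $\zeta=cL^{-9}$ be less than half the gap (4.3). The condition $\varepsilon\le c\zeta^2/N^4$ of Proposition 4.2 holds for $L=\lfloor c'\varepsilon^{-1/22}\rfloor$ with a small constant $c'$, and then $N\le n$.

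For large $S$, an $\varepsilon$-estimator with $q$ queries therefore distinguishes $W^0$ from $W^1$ with advantage above $1/2$, using $L^Cq$ queries to round functions and marks. Proposition 4.4 gives $q\ge2^{cL}$. This exceeds $\exp(\varepsilon^{-1/23})$ for small $\varepsilon$. ∎

## 5. Conclusions

The error of the best classifier of given Gaussian surface area can be estimated from a number of labels that depends on neither the dimension nor the area. For large dimension and area this number is $\exp(\varepsilon^{-\Theta(1)})$, so tolerance to label noise has an exponential price.

Two quantitative questions remain. One is the correct power of $1/\varepsilon$ in the exponent; we made no attempt to optimize the lower bound. The other is whether $\exp(\operatorname{poly}(1/\varepsilon))$ queries also suffice for $S<1/\varepsilon$ without slack.

## Appendix A. Cited Results

**Theorem A.1** (Accelerated projected gradient descent [3]). *Let $J$ be a convex function on a Hilbert space with a $\mathsf L$-Lipschitz gradient, and let $U^\star$ minimize it over a closed convex set. The accelerated method uses one gradient, one projection and fixed linear combinations per step, and its iterates satisfy*
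$$J(U_T)-J(U^\star)\le2\mathsf L\|U_0-U^\star\|^2/(T+1)^2.$$

**Theorem A.2** (Nualart–Peccati [24], Peccati–Tudor [27]). *Let $p_m$ lie in the $j$-th Wiener chaos, $j\ge2$, with symmetric kernels $T_m$ and $\|p_m\|_2\to1$. Then $p_m\to N(0,1)$ in law if and only if the contractions $T_m\otimes_rT_m$ tend to zero for all $0<r<j$. Moreover, consider random vectors whose components lie in chaoses of fixed orders. If the covariances converge and each component is asymptotically Gaussian, then the vectors are asymptotically jointly Gaussian.*

**Theorem A.3** (Gebelein's inequality, see [18]). *If $\xi,\xi'$ are jointly Gaussian vectors with largest canonical correlation $\rho$, then $|\operatorname{Cov}(F(\xi),G(\xi'))|\le\rho\|F(\xi)\|_2\|G(\xi')\|_2$.*

**Theorem A.4** (Indifferentiability of the Feistel construction [11]). *There are an absolute constant $C$ and a simulator with the following properties. The simulator has access to a uniform permutation $\sigma$ of $\{0,1\}^{2L}$ and its inverse. No algorithm with $Q\ge2$ queries, even a computationally unbounded one, distinguishes with advantage above $Q^C2^{-L}$ between*

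- *the 14-round Feistel permutation and its inverse, together with its independent uniform round functions, and*
- *$\sigma$ and $\sigma^{-1}$, together with the simulated round functions.*

*Except with probability $Q^C2^{-L}$, the simulator makes at most $Q^C$ queries.*

## Appendix B. Additional Proofs

*Proof of Lemma 3.7.* Any countable family of ultrafilter limits is realized along an ordinary subsequence, so Theorem A.2 applies to our limits.

(1) The case $j=1$ is trivial. For $j\ge2$, let $q,a,b$ have symmetric kernels $T,A,B$ of orders $j,r,j-r$. Then $\langle q,ab\rangle=j!\langle T,A\otimes B\rangle$. Hence $q$ is primitive exactly when, for each $r$, the flattening $\mathsf T$ of $T$ into an $n^r\times n^{j-r}$ matrix has vanishing operator norm. Now
$$\|\mathsf T\|_{\rm op}^2\le\|\mathsf T^\top\mathsf T\|_F\le\|\mathsf T\|_{\rm op}\|\mathsf T\|_F.$$
So this is equivalent to the vanishing of the contractions, and Theorem A.2 applies.

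(2) The variables $q_i(X)$ and $q_i(Y)$ lie in the $j_i$-th chaos of $(X,Z)$. Each is asymptotically Gaussian by (1), and their covariances have the stated limits. Theorem A.2 gives convergence in law, and hypercontractivity gives convergence of moments.

(3) We show by induction on $j$ that every element of $H_j$ is a limit of polynomials in primitive elements that have degree at most $j$ in $x$. The space $H_j$ is the orthogonal sum of its primitive part and the closed span of the elements
$$(ab)^{=j}=ab-\sum_{i<j}(ab)^{=i}.$$
The induction hypothesis applies to $a$, to $b$ and to each $(ab)^{=i}$. By hypercontractivity, multiplication is continuous on sequences of bounded degree. This completes the induction.

Now truncate $u$ at a large degree and approximate each component. Only finitely many primitive elements occur. Orthonormalizing them degree by degree, starting from the given frame, produces $\bar q$ and $F$. For the last claim, note that subtracting a sequence of bounded degree does not change $\|u\|^2-\|u\|_{\rm low}^2$.

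(4) Let $\mathrm h_j$ be the normalized Hermite polynomial. The sums $|B|^{-1/2}\sum_{i\in B}\mathrm h_j(x_i)$ over disjoint blocks $B$ of growing size are orthonormal. They are primitive by (1) and the central limit theorem. So the primitive part of $H_j$ has infinite dimension. ∎

*Proof of Lemma 3.8.* Drop the index $m$, and write $\hat a=a/|a|$ and $N_\rho(u)=\sum_j\rho^j\|u^{=j}\|_2^2$. For $\rho\in[0,1)$ and $\rho$-correlated Gaussian vectors $a,a'\in\mathbb R^D$,
$$N_\rho(u^M)=\mathbb E_{a,a'}\,u(M\hat a)u(M\hat a').$$
Hence $\mathbb E_MN_\rho(u^M)=\mathbb E_{a,a'}N_{\langle\hat a,\hat a'\rangle}(u)$. We have $\langle\hat a,\hat a'\rangle\to\rho$ in probability. The functions $t\mapsto N_t(u)$ are uniformly bounded on $[-1,1]$ and equicontinuous at $\rho$. So $\mathbb E_MN_\rho(u^M)-N_\rho(u)\to0$.

For the variance, let $(b,b')$ be an independent copy of $(a,a')$. Let $\Pi$ and $\Pi'$ be the orthogonal projections onto the planes spanned by the two pairs. The restrictions of $M$ to these planes have largest canonical correlation $\|\Pi\Pi'\|_{\rm op}$. By Theorem A.3,
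$$\operatorname{Var}_MN_\rho(u^M)\le\|u\|_4^4\;\mathbb E\|\Pi\Pi'\|_{\rm op}\to0.$$
The same argument with single points shows that $\mathbb Eu^M-\mathbb Eu\to0$ and $\|u^M\|_2^2-\|u\|_2^2\to0$ in probability.

Every subsequence thus has a further subsequence along which, almost surely, the power series $N_\rho(u^M)-N_\rho(u)$ have coefficients bounded in $\ell^1$ and tend to zero at all rational $\rho\in[0,1)$. By Vitali's theorem each coefficient tends to zero. ∎

## References

[1] D. Bakry, M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 1996.

[2] M.-F. Balcan, E. Blais, A. Blum, L. Yang. Active property testing. *FOCS*, 2012.

[3] A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2009.

[4] S. Behnezhad, M. Roghani, A. Rubinstein. Local computation algorithms for maximum matching: new lower bounds. *FOCS*, 2023.

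[5] A. Blum, L. Hu. Active tolerant testing. *COLT*, 2018.

[6] S. Bobkov. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Ann. Probab.*, 1997.

[7] L. Bungert, N. García Trillos, R. Murray. The geometry of adversarial training in binary classification. arXiv:2111.13613.

[8] G. Carenini, C. Seth. Testing implies distance estimation with polynomial loss. arXiv:2611.04276.

[9] T. Chan, S. Esedoğlu. Aspects of total variation regularized $L^1$ function approximation. *SIAM J. Appl. Math.*, 2005.

[10] X. Chen, A. De, Y. Li, S. Nadimpalli, R. Servedio. Mildly exponential lower bounds on tolerant testers for monotonicity, unateness, and juntas. *SODA*, 2024.

[11] J.-S. Coron, T. Holenstein, R. Künzler, J. Patarin, Y. Seurin, S. Tessaro. How to build an ideal cipher: the indifferentiability of the Feistel construction. *J. Cryptology*, 2016. See also T. Holenstein, R. Künzler, S. Tessaro, arXiv:1011.1264.

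[12] E. Csóka. Maximum flow is approximable by deterministic constant-time algorithm in sparse networks. Preprint, 2010.

[13] A. De, E. Mossel, J. Neeman. Robust testing of low-dimensional functions. *STOC*, 2021.

[14] A. De, S. Nadimpalli, R. O'Donnell, R. Servedio. Sparsifying suprema of Gaussian processes. arXiv:2411.14664.

[15] A. De, R. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. *STOC*, 2014.

[16] E. Fischer, L. Fortnow. Tolerant versus intolerant testing for Boolean properties. *Theory Comput.*, 2006.

[17] B. Ghazi, P. Kamath, P. Raghavendra. Dimension reduction for polynomials over Gaussian space and applications. *CCC*, 2018.

[18] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[19] M. Kearns, D. Ron. Testing problems with sublearning sample complexity. *COLT*, 1998.

[20] A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. *FOCS*, 2008.

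[21] P. Kothari, A. Nayyeri, R. O'Donnell, C. Wu. Testing surface area. *SODA*, 2014.

[22] M. Ledoux. Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. *Bull. Sci. Math.*, 1994.

[23] J. Neeman. Testing surface area with arbitrary accuracy. *STOC*, 2014.

[24] D. Nualart, G. Peccati. Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.*, 2005.

[25] M. Parnas, D. Ron. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. *Theoret. Comput. Sci.*, 2007.

[26] M. Parnas, D. Ron, R. Rubinfeld. Tolerant property testing and distance approximation. *J. Comput. Syst. Sci.*, 2006.

[27] G. Peccati, C. Tudor. Gaussian limits for vector-valued multiple stochastic integrals. *Séminaire de Probabilités XXXVIII*, 2005.
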